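# Gaining Throughput with Perfect Backoff Statistics in Ideal CSMA Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*

**In an ideal CSMA network, throughputs depend on the countdown and transmission times only through the ratio of their means. This paper asks whether that remains true for a link whose timers are mutually independent and have exactly the prescribed distributions, but are correlated with what the link senses. It does not. With uniform countdowns, fixed packet lengths and any countdown overhead, there are large networks in which such a link raises its throughput from nearly zero to nearly that of an isolated link. With phase-type timers, in any connected network and for all but finitely many overheads, a link can gain in this way if and only if there is a link that it cannot hear. The link must know the network, but it observes only its own carrier-sensing signal, and no test of its timer sequence can expose it. We also prove a complementary insensitivity theorem. If bounded timers are fixed in advance and each countdown receives an arbitrarily small exponential jitter, the product form holds whenever each link keeps its ratio over most long windows. The timers may be deterministic, non-stationary and coordinated among the links.**

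*Keywords*: **CSMA; 802.11; insensitivity; product form; backoff misbehavior.**

## 1. INTRODUCTION

This paper concerns the ideal CSMA network of Liew, Kai, Leung and Wong [1]. Each link alternates between a countdown and a transmission, and its countdown is frozen while a neighbor in the contention graph transmits. Let the mean transmission time be 1, let the mean countdown time be $c$, and put $\lambda=1/c$. The stationary probability that the transmitting links form the independent set $s$ is

$$P_s\propto\lambda^{|s|}.\tag{1}$$

The product form goes back to [2]. Ref. [1] shows that it is **insensitive** to the forms of both distributions. Letting $c\to0$ gives the back-of-the-envelope (BoE) rule, under which the maximum independent sets share the airtime equally.

Insensitivity has been widely studied. Van de Ven *et al.* [3] treat random-access networks with general backoff and transmission times. In generalized semi-Markov schemes, a renewal input can be replaced by a stationary point process [4, 5]. Zachary [6] explains insensitivity as a consequence of independence. In these results the timers are supplied from outside the network.

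Work on backoff misbehavior relies on a similar premise, namely that a station must distort its backoff distribution in order to gain. Several tests in DOMINO [7] examine backoff values, and the sequential tests of [8] are designed against the least conspicuous profitable distortion.

A link, however, has a carrier-sensing input, and it need not decide in advance when its countdown will end. We therefore ask: **if the whole timer sequence of a link has exactly the honest law, must the link receive its honest throughput?** We have not found this question in the literature.

Take a ring of four links with exponential timers and small $c$. The pairs $\{1,3\}$ and $\{2,4\}$ take turns holding the medium, and BoE gives every link $1/2$. Suppose that link 1, whenever it is frozen, transmits as soon as the medium clears. To compensate, it lowers its rate of spontaneous attempts by the conditional rate at which freezes begin. Its countdowns are then still exponential with mean $c$. But each time $\{2,4\}$ releases the medium, $\{1,3\}$ now takes over with certainty instead of with probability $1/2$. The throughput of link 1 becomes $2/3$.

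The idea of hiding informed actions inside a prescribed law is borrowed from the theory of insider trading [9, 10], as is the word *inconspicuous* used below.

The results fit together as follows. Section 2 makes the example rigorous and extends it to networks in which a BoE throughput of $1/k$ becomes more than $1/2$. Section 3 shows that, with 802.11-type timers and suitable graphs, the gain can approach the largest conceivable. Section 4 treats arbitrary contention graphs with phase-type timers. Section 5 shows that commitment and a small jitter restore the product form, even for individual timer sequences. Section 6 discusses implications and limits. Two longer proofs are in the appendices.

## 2. BASIC STRATEGY AND ITS GAIN OVER BoE

### 2.1 Ideal CSMA Network with One Strategic Link

The contention graph $G$ is connected and has $L\ge2$ saturated links, all of which begin a countdown at time 0. An **honest** link draws its timers independently of everything else. In sections 2–4, all links are honest except one link $v$. Let $N$ be the set of neighbors of $v$, let $d=|N|$, and let $H$ be the set of links outside $N\cup\{v\}$.

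**Round** $n$ of link $v$ runs from the end of its packet $n-1$ to the end of its packet $n$. It consists of active countdown time $X_n$, frozen time $B_n$ and transmission time $T_n$. The packet lengths $T_n$ are i.i.d. and outside the control of $v$. A **freeze** is a maximal interval during which some link of $N$ transmits.

**Definition of Strategy:** A strategy decides when each countdown of $v$ ends. It may use the past timers of $v$, the length of the waiting packet, the past of the binary signal "some neighbor is transmitting", and private randomness. It may be designed with knowledge of $G$ and the timer distributions. It never starts a packet while a neighbor transmits.

**Definition of Inconspicuous Strategy:** A strategy is inconspicuous if $(X_1,T_1,X_2,T_2,\dots)$ has the same joint law as for an honest link.

Let $Th_v$ be the lower limit of the fraction of time during which $v$ transmits. Write $\operatorname{avg}V_n$ for $n^{-1}\sum_{j\le n}V_j$. If $\operatorname{avg}X_n\to c$, then

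$$Th_v=\big(1+c+\limsup\operatorname{avg}B_n\big)^{-1}.\tag{2}$$

Statements about long-run averages are meant almost surely. We often use the martingale law of large numbers (MLLN): if the $V_n$ are adapted and have bounded second moments, then $\operatorname{avg}(V_n-E[V_n\mid\text{past}])\to0$.

### 2.2 Transmitting at the End of a Freeze

Let $G$ have $2k$ links, $k\ge2$, grouped in pairs. Each link hears all others except its partner. The ring of four is the case $k=2$. Let the timers be exponential and let $c$ be small. Let $w$ be the partner of $v$, so that $H=\{w\}$ and $d=2k-2$.

**Basic Strategy**

1. Call round $n$ *good* if $n\ge2$ and $T_{n-1}\ge\sqrt c$. In other rounds, count down honestly.
2. In a good round, let $p(y)$ be the probability that $w$ is idle after $y$ units of countdown, given all earlier observations and no freeze so far in this round.
3. Until a freeze occurs, start the packet at rate $\lambda-d\lambda p(y)$.
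4. If a freeze occurs, start the packet when the freeze ends.

**Theorem 1:** In this network, for fixed $k$ and all small $c$, the basic strategy is inconspicuous and gives $Th_v=k/(2k-1)+O(\sqrt c)$. The BoE throughput of $v$ is $1/k$.

**Proof:** The maximum independent sets are the $k$ pairs, which gives the BoE value.

Cut the freezes out of the time axis. Then $w$ turns on at rate $\lambda$ and off at rate 1, and freezes occur at rate $d\lambda$ while $v$ and $w$ are both idle. By (1) applied to $N$ alone, each unit of such time produces mean frozen time $\kappa=d\lambda+(k-1)\lambda^2$.

In a good round, $|p(0)-c/(1+c)|\le e^{-1/\sqrt c}$. Bayes' rule gives

$$p'=(1-p)-\lambda p-d\lambda p(1-p).$$

Since $p'\le1-\lambda p$, we have $p\le2c$ throughout. The rate in step 3 is therefore at least $\lambda/2$ for small $c$. Given the observations, steps 3 and 4 together end the countdown at rate $(\lambda-d\lambda p)+d\lambda p=\lambda$. So $X_n$ is exponential and independent of all earlier timers and of $T_n$. The strategy is inconspicuous.

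We also have $p'=1-(d+1)\lambda p+O(c)$. Multiplying by $e^{-\lambda y}$ and integrating,

$$\int_0^\infty e^{-\lambda y}p(y)\,dy=\frac{p(0)+c+O(c^2)}{(d+2)\lambda}=\frac{c^2}{k}\,(1+O(c)).$$

The conditional mean frozen time of a good round is $\kappa$ times this, namely $(k-1)/k+O(c)$. A fraction $1-O(\sqrt c)$ of the rounds are good.

It remains to bound the other rounds. Let $I_n$ indicate that $w$ is idle at the start of round $n$, and let $I_n'$ indicate the same at the start of packet $n$. Given the past and $T_n$, the probability that $I_{n+1}=1$ is at most $c+I_n'e^{-\lambda T_n}$. Since $Ee^{-\lambda T_n}\le c$, the long-run average of $I_n$ is at most $2c$. If $I_n=0$, then $w$ finishes before $v$ starts with probability at most $2c$. So the long-run average of $I_n'$ is at most $4c$, and that of $I_{n+1}1\{T_n<\sqrt c\}$ is at most $c^{3/2}+4c^2$.

An honest round has conditional mean frozen time at most $\kappa\int_0^\infty e^{-\lambda y}(I_n+y)\,dy=\kappa(cI_n+c^2)$. By the MLLN, the rounds that are not good contribute $O(\sqrt c)$ to $\operatorname{avg}B_n$. Now apply (2). □

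## 3. FROM STARVATION TO FULL THROUGHPUT

In this section $c>0$ is arbitrary and fixed. Packets have length 1 and countdowns are uniform on $[0,W]$ with $W=2c$. This is the idealization of 802.11 in [1]. Constants may depend on $c$.

Let $H$ consist of $m$ pairwise non-adjacent links. Let $N$ be a clique of $d$ links, each adjacent to $v$ and to all of $H$. Put $p=(c/(1+c))^m$. Formula (1) gives $v$ the throughput

$$\frac{\lambda(1+\lambda)^m}{(1+\lambda)^{m+1}+d\lambda}\le\frac1{dp}.\tag{3}$$

Let **local time** be time with the freezes cut out. In local time the links of $H$ are independent on-off processes on which $v$ has no influence. Let $\mathcal E$ be the set of local times at which they are all idle. Freezes can occur only in $\mathcal E$.

**Pre-lemma 1:** There are $\beta<1$ and an integer $R$, depending only on $c$, with the following property. From any initial state and for any $t\ge R$, the probability that $\mathcal E$ meets $[t,t+W]$ is at most $\beta_m=\lceil2W\rceil\beta^m$.

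**Proof:** The packet starts of a link of $H$ form a renewal process. Its delay is at most $1+W$, and its gaps are non-lattice, at least 1, and of mean $1+c$. By Blackwell's theorem there is an $R$ such that, for all $t\ge R$, a start falls in $(t-\frac12,t]$ with probability at least $1/(4+4c)$. Such a packet covers $[t,t+\frac12]$. Take $\beta=1-1/(4+4c)$, use the independence of the $m$ links, and cover $[t,t+W]$ by $\lceil2W\rceil$ intervals of length $\frac12$. □

Fix an integer $M\ge4$ with $M^{R+1}\beta_m<1$, and put $\delta=W/M$. Link $v$ uses

$$X_n=\delta(C_n+U_n),\qquad C_n\in\{0,\dots,M-1\},$$

where the $U_n$ are private and uniform on $[0,1]$. It is honest in the first $R$ rounds. In a later round it decides at countdown time $j\delta$ whether $C_n=j$, provided that no smaller value has been chosen. If a freeze has occurred in this round, it sets $C_n=j$. Otherwise it does so with probability

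$$\frac{1/M-\alpha_{n,j}}{(M-j)/M-\alpha_{n,j}},\tag{4}$$

where

$$\alpha_{n,j}=P\big(C_n\ge j,\text{ and a freeze occurs before countdown time }j\delta\mid X_1,\dots,X_{n-1}\big).$$

**Lemma 1:** This strategy is well defined and inconspicuous.

**Proof:** Suppose that $n>R$ and that $X_1,\dots,X_{n-1}$ are i.i.d. uniform. Round $n$ starts at local time $\sigma_n=\sum_{j<n}(X_j+1)$.

Condition on $X_1,\dots,X_{n-R-1}$ and on $U_{n-R},\dots,U_{n-1}$. Each value of $(C_{n-R},\dots,C_{n-1})$ then has probability $M^{-R}$, and it determines a value $t\ge\sigma_{n-R}+R$ of $\sigma_n$. The private variables $U_j$ are independent of $\mathcal E$. So Pre-lemma 1, applied from the start of round $n-R$, shows that $\mathcal E$ meets $[t,t+W]$ with conditional probability at most $\beta_m$. Dividing by $M^{-R}$,

$$P(\mathcal E\text{ meets }[\sigma_n,\sigma_n+W]\mid X_1,\dots,X_{n-1})\le M^R\beta_m<1/M.$$

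Hence $\alpha_{n,j}<1/M$, and (4) is a probability. If $C_n\ge j$ has conditional probability $(M-j)/M$, then (4) gives $C_n=j$ conditional probability exactly $1/M$. By induction on $j$, the countdown $X_n$ is uniform and independent of its predecessors. □

**Lemma 2:** Under this strategy, the long-run frozen time per unit of local time is $O\big((1+d/M)\,mp\big)$.

**Proof:** A component of $\mathcal E$ begins when one link of $H$ ends a packet while the others are idle. This happens at long-run rate $mp/c$. A component has length at most $W$, so it meets at most $W+2$ countdowns of $v$. Rounds containing a freeze therefore occur at rate $O(mp)$.

The links of $N$ share one countdown clock, which runs when the whole network is idle. On that clock their packet starts are $d$ independent renewal processes with uniform gaps. Each start costs $v$ one unit of frozen time. We may assume that the clock is unbounded, since otherwise the total frozen time is finite.

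Divide this clock into cells of length $2\delta$. A countdown of $v$ ends within $2\delta$ of its first freeze, so the starts belonging to one round lie in at most two cells.

The numbers of starts in successive cells obey the ergodic theorem. Their stationary version $\xi$ has mean $\mu=4d/M$. For a single link, the mean number of further starts within $2\delta$ after a start is at most $\sum_{j\ge1}(2/M)^j\le1$. Thus $E\xi^2\le\mu^2+3\mu$, and

$$E[\xi;\ \xi>2(\mu+3)]\le\mu/2.$$

Asymptotically, then, at least half of all starts lie in cells containing at most $2(\mu+3)$ starts. The total number of starts is consequently at most $(8+o(1))(\mu+3)$ times the number of rounds containing a freeze. □

**Theorem 2:** Let packets have length 1 and countdowns be uniform on $[0,2c]$. For every $c>0$ there is a $\gamma>0$ such that, for arbitrarily large $L$, some network of $L$ links contains a link $v$ with the following two properties. Its throughput under (1) is at most $L^{-\gamma}$. An inconspicuous strategy gives it

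$$Th_v\ge\frac1{1+c}-L^{-\gamma}.$$

**Comment:** An isolated link has throughput $1/(1+c)$. By (2), no inconspicuous strategy can exceed this value.

**Proof:** Take $M=\lfloor e^{\theta m}\rfloor$, with $\theta>0$ so small that $M^{R+1}\beta_m<1$ for large $m$. Take $d=\lceil\sqrt M/p\rceil$. The bound (3) is at most $M^{-1/2}$, and the bound of Lemma 2 is $O(mp+mM^{-1/2})$. Both decay exponentially in $m$, while $L=d+m+1$ grows at most exponentially. Finally, $v$ transmits during a fraction $1/(1+c)$ of local time. □

## 4. GAIN IN ARBITRARY CONTENTION GRAPHS

This section removes the special structure of the graph, under the following condition.

**Condition 1:** The packet length $T$ and the normalized countdown $X/c$ have fixed phase-type distributions of mean 1. That is, they are strictly positive absorption times of finite Markov chains.

Such distributions have positive densities on $(0,\infty)$. They include the finite mixtures of Erlang distributions used in [1, Appendix C].

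### 4.1 The Network as Seen by One Link

An isolated honest link $j$ is an irreducible Markov chain on countdown phases and transmission phases. Call its generator $\mathcal L_j$. The honest network is the irreducible chain with generator

$$\mathcal L=\sum_j1\{\text{no neighbor of }j\text{ transmits}\}\,\mathcal L_j.$$

Each summand separately preserves the product of the single-link stationary laws, restricted to feasible states. This restricted product is therefore stationary, and the same holds in every subnetwork. Write $\pi_H$ for the stationary law of the subnetwork $H$.

Let $\mathcal U$ be the set of phase vectors of $N\cup H$ in which no link of $N$ transmits. Let $\pi$ be the restricted product law on $\mathcal U$. Whatever its strategy, $v$ switches between two evolutions on $\mathcal U$, both of which preserve $\pi$.

(i) While $v$ transmits, only $H$ moves. Call the generator $A$. The limit $\Pi=\lim_{t\to\infty}e^{tA}$ resamples the phases of $H$ from $\pi_H$.

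(ii) While $v$ counts down, the network $G-v$ evolves with the freezes cut out. This is an irreducible chain $Z(y)$. Call its generator $Q$.

Let $b(z)$ be the rate at which frozen time is incurred in state $z$. That is, $b(z)$ sums, over the transitions from $z$ out of $\mathcal U$, the transition rate times the mean time to return to $\mathcal U$. Its mean $\bar b=\pi b$ is the ratio of frozen time to active countdown time under (1). The honest throughput of $v$ is therefore

$$Th_v^*=(1+c+c\bar b)^{-1}.$$

In the honest network, the function $r=1\{v\text{ frozen}\}-\bar b\,1\{v\text{ counting}\}$ has mean zero. Here "counting" means actively counting down. Let $\hat h$ solve $\mathcal L\hat h=-r$. For $z\in\mathcal U$, let $h(z)$ be the mean of $\hat h$ when $v$ begins a fresh countdown and the other links are in state $z$. Define the uniformly bounded functions

$$h_{y,t}=\int_0^ye^{xQ}(b-\bar b)\,dx+e^{yQ}e^{tA}h.\tag{5}$$

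They measure the future excess frozen time if $v$ counts down for $y$, transmits for $t$, and is honest afterwards. Note that $\pi h_{y,t}=\pi h$ for all $y$ and $t$. A choice of timers made without information thus has no effect, which is insensitivity.

Let $Z_n\in\mathcal U$ be the state at the start of round $n$, and put

$$D_n=B_n-\bar bX_n+h(Z_{n+1})-h(Z_n).$$

By Dynkin's formula, $D_n$ has conditional mean zero in an honest round. Comparing policies through such a potential is a standard device [11].

### 4.2 Turning Information into Throughput

For a bounded function $\varphi$, let $\nu_\varphi(z)$ be the stationary rate, per unit of countdown time in evolution (ii), of freezes that end in state $z$, each weighted by $\varphi(\text{its length})$.

**Lemma 3:** Suppose that $y\mapsto\nu_\varphi h_{y,t}$ is not constant, for some bounded $\varphi$ and some $t\ge0$. Then some inconspicuous strategy gives $Th_v>Th_v^*$.

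**Proof:** *(i) The signal.* Let $\Phi$ be $\varphi$ of the length of the first freeze within countdown time $u$, with $\Phi=0$ if there is none. Two or more jumps in this time have probability $O(u^2)$. Hence

$$\omega(y,t):=E_\pi[\Phi\,h_{y,t}(Z(u))]=u\,\nu_\varphi h_{y,t}+O(u^2).$$

Fix $u>0$ so small that $\omega$ depends on $y$. Let $Y$ have the law of $X-u$ given $X>u$, independently of $T$. Put

$$\psi(y,t)=\omega(y,t)-E\,\omega(Y,t),\qquad g=E[\psi(Y,T)\,h_{Y,T}].$$

Then $\psi$ is bounded and continuous, and $E\psi(Y,t)=0$ for every $t$. Since $Y$ and $T$ have full support,

$$\pi g=0,\qquad E_\pi[\Phi\,g(Z(u))]=E\psi(Y,T)^2=:\sigma^2>0.\tag{6}$$

*(ii) The strategy.* Let $\mu_n$ be the conditional law of $Z_n$ given only the timers of the first $n-1$ rounds. Put $\bar\Phi_n=E_{\mu_n}\Phi$. In round $n$, link $v$ counts down honestly up to time $u$. If the countdown has not ended by then, $v$ reads its signal $\Phi_n$ and draws the remaining countdown $y$ with density

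$$1-\eta\,(\Phi_n-\bar\Phi_n)\,\psi(y,T_n)\tag{7}$$

relative to the law of $Y$. For small $\eta>0$ this is a probability density. Given the earlier timers, $T_n$ and $X_n>u$, the factor $\Phi_n-\bar\Phi_n$ has mean zero. So $(X_n,T_n)$ has the honest law and is independent of the earlier timers. The strategy is inconspicuous.

*(iii) The network stays near equilibrium.* The density (7) is $1+O(\eta)$, and it leaves the law of the timers unchanged. Bayes' rule therefore gives

$$\mu_{n+1}=\mu_ne^{X_nQ}e^{T_nA}+O(\eta).$$

Put $\epsilon_n=\|\mu_n-\pi\|_1$. Then $\epsilon_{n+1}\le\rho(X_n)\epsilon_n+O(\eta)$, where $\rho(x)<1$ is the contraction coefficient of the positive matrix $e^{xQ}$. Since $X_n$ is independent of the earlier timers and $E\rho(X)<1$, the MLLN gives $\limsup\operatorname{avg}\epsilon_n=O(\eta)$.

The honest round kernel $K=E[e^{XQ}e^{TA}]$ is positive and preserves $\pi$. Any function $F$ on $\mathcal U$ can thus be written as $\pi F+f-Kf$. Given the full past, $f(Z_{n+1})$ has mean $Kf(Z_n)+O(\eta)$. By the MLLN, every limit point of $\operatorname{avg}F(Z_n)$ is $\pi F+O(\eta)$.

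*(iv) The gain.* By (5), (7) and $E\psi(Y,t)=0$,

$$E[D_n\mid\text{full past}]=-\eta\,P(X>u)\,E_{Z_n}\big[(\Phi-\bar\Phi_n)\,g(Z(u))\big].$$

The last expectation is $F(Z_n)+O(\epsilon_n)$, where $F(z)=E_z[(\Phi-E_\pi\Phi)g(Z(u))]$. By (6), $\pi F=\sigma^2$. The terms in $h$ telescope in $\operatorname{avg}D_n$. Step (iii) and the MLLN now give

$$\limsup\operatorname{avg}B_n\le c\bar b-\eta\,P(X>u)\,\sigma^2+O(\eta^2).$$

Choose $\eta$ small and apply (2). □

### 4.3 Which Links Can Gain

Let $\nu$ be $\nu_\varphi$ for $\varphi\equiv1$, normalized to mass 1. It is the law of the state at the end of a typical freeze. Put $\Delta=\nu(h-\Pi h)$. For $w\in H$, let $d_w$ be the number of common neighbors of $v$ and $w$.

**Lemma 4:** $\Delta$ is a rational function of $\lambda$. As $\lambda\to0$,

$$\Delta=\frac{\operatorname{Var}T+\operatorname{Var}(X/c)}{2d}\Big(\sum_{w\in H}d_w^2\Big)\lambda^2+O(\lambda^3).$$

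**Proof:** See appendix A. □

**Theorem 3:** Assume Condition 1, and let $G$ be connected.

(a) If $v$ hears every other link, then every strategy with $\operatorname{avg}X_n\to c$ gives $Th_v=Th_v^*$.

(b) Otherwise, for all but finitely many $c>0$, some inconspicuous strategy gives $Th_v>Th_v^*$.

**Proof:** (a) Nothing else moves while $v$ transmits. The frozen time of $v$ is therefore read off a single trajectory of $G-v$, run until its idle time reaches $\sum_{j\le n}X_j$. The ergodic theorem gives $\operatorname{avg}B_n\to c\bar b$.

(b) Since $G$ is connected and $H$ is not empty, some $d_w$ is positive. By Lemma 4, $\Delta$ has only finitely many zeros. Suppose that $\nu h_{y,t}$ is constant in $y$ for every $t$. Comparing $y=0$ with $y\to\infty$ in (5) gives

$$\nu e^{tA}h=\int_0^\infty\nu e^{xQ}(b-\bar b)\,dx+\pi h.$$

The right side does not depend on $t$. Comparing $t=0$ with $t\to\infty$ gives $\Delta=0$. So Lemma 3 applies whenever $\Delta\ne0$. □

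For exponential timers, time reversibility gives an exact criterion at every $c$.

**Theorem 4:** Let the timers be exponential, let $G$ be connected, and fix any $c>0$. Some inconspicuous strategy gives $Th_v>Th_v^*$ if and only if $b$ is not constant. This is so if $H$ is not empty and one of the following holds: (i) $N$ is a clique; (ii) some independent subset of $H$ contains a neighbor of every link of $N$; (iii) $G$ is bipartite.

**Proof:** Only if – Suppose that $b$ is constant. Under any strategy, frozen time minus $\bar b$ times countdown time is then a martingale on the countdown clock, with variance growing linearly. Hence $\operatorname{avg}B_n\to c\bar b$.

If – Suppose that the hypothesis of Lemma 3 fails. Idle links now have a single phase, so $\Pi h$ is constant. Let $t\to\infty$ in (5), and then differentiate at $y=0$. We get $\nu_\varphi(b-\bar b)=0$ for every bounded $\varphi$. By monotone convergence this also holds for $\varphi(\ell)=\ell$.

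The network $G-v$ is time-reversible, and reversal turns a freeze ending in $z$ into a freeze of the same length starting from $z$. For $\varphi(\ell)=\ell$ we therefore have $\nu_\varphi(z)=\pi(z)b(z)$. Hence $\operatorname{Var}_\pi b=0$, and $b$ is constant.

For the three cases, choose $w\in H$ with $d_w>0$. In case (i), each freeze is one packet, so $b(\emptyset)=\lambda d$ and $b(\{w\})=\lambda(d-d_w)$. In case (ii), $b$ vanishes at the given set, while $b(\emptyset)>0$.

In case (iii), call a state higher if it has more active links on the side of $v$ and fewer on the other side, in the sense of inclusion. Common Poisson clocks for attempts and completions preserve this order, and $\mathcal U$ is an increasing set. So for $a\in N$ not adjacent to $w$, the mean time to reach $\mathcal U$ from $\{a,w\}$ is at most that from $\{a\}$. The other links of $N$ contribute to $b(\emptyset)$ but not to $b(\{w\})$. Hence $b(\{w\})<b(\emptyset)$. □

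**Comment:** Case (iii) covers trees and grids. In the four-link example of [1, Fig. 1] with exponential timers, each of links 1, 3 and 4 can gain at every $c$. Link 2 hears all the others and cannot.

## 5. INSENSITIVITY UNDER COMMITTED TIMERS

The strategies above choose the end of a countdown while it is in progress. We now remove this freedom and drop the usual statistical assumptions. All links may collude.

Each link $i$ fixes in advance nominal countdowns $\ell_i[n]\in[0,t_{\max}]$ and packet lengths $T_i[n]\in(0,t_{\max}]$. Its actual $n$th countdown is $\ell_i[n]+J_i[n]$. The **jitters** $J_i[n]$ are i.i.d. exponential with mean $\varepsilon>0$. Given $\lambda_i>0$, define the discrepancy over a window of $K$ rounds by

$$\theta_{i,K}(n)=\Big|\frac1K\sum_{j=n}^{n+K-1}\big(T_i[j]-\lambda_i(\ell_i[j]+\varepsilon)\big)\Big|.$$

**Condition 2:** For each link $i$, $\ \lim_{K\to\infty}\limsup_n\operatorname{avg}\theta_{i,K}(n)=0$.

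This says that link $i$ keeps the ratio $\lambda_i$ over most long windows. It holds for periodic sequences with that ratio of means, and for almost every realization of a stationary ergodic sequence with that ratio. It places no restriction on how different links are related.

**Theorem 5:** For every contention graph, every $\varepsilon>0$ and all bounded committed timers satisfying Condition 2, the fraction of time spent in the independent set $s$ converges almost surely to $P_s\propto\prod_{i\in s}\lambda_i$.

**Comment:** The jitter cannot be omitted. In a chain of three links with $c<1$, give the outer links constant timers and offset them by half a period. They are then never idle together, and the middle link is shut out. The results of [4, 5] concern stationary versions of systems with stationary inputs. Theorem 5 holds for individual sequences, however they are coordinated.

**Proof:** See appendix B. □

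## 6. IMPLICATIONS AND APPLICATIONS

*Monitoring of backoff values* – Any test that uses only the timer sequence of a link raises an alarm against an inconspicuous strategy with exactly its false-alarm probability. Under Condition 1, checking the mean is already enough for a link that hears everyone. For other links, outside the exceptional values of $c$, checking the entire law is not enough. A monitor must also examine where the freezes fall within the countdowns.

*Prevention* – Schemes in which the receiver assigns the backoff value, or helps to generate it, are known [12, 13]. Theorem 5 shows that little external randomness is needed for long-run throughput. Links may choose their own schedules, provided that they commit to them before an enforced jitter is drawn. Convergence may be slow when $\varepsilon$ is small.

*Resource allocation* – Ref. [1] observes that the forms of the timer distributions cannot be used to allocate airtime. The dependence between the timers and the carrier-sensing signal can be so used, and Theorem 2 shows that its effect need not be small.

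*Limits of the results* – The model has no collisions, and the networks of Theorem 2 are large and dense. Theorem 3 guarantees a positive gain but not a large one. We do not know whether its exceptional values of $c$ occur. For exactly uniform countdowns and fixed packets, we have proved a gain only on the graphs of section 3.

## 7. CONCLUSIONS

The law of a link's timers does not determine its throughput in an ideal CSMA network. A freeze carries information about links that cannot be heard, and a link can act on that information without changing any statistic of its timers. Conversely, bounded timers that are fixed in advance, keep their ratios over most long windows, and receive a small exponential jitter always yield the product form.

## APPENDIX A: PROOF OF LEMMA 4

Rates out of countdown phases are proportional to $\lambda$, and the other rates do not depend on $\lambda$. All the network chains are irreducible for $\lambda>0$, so $\Delta$ is rational by Cramer's rule. Let the **level** of a state be 0, 1 or 2 according as no link, one link, or at least two links transmit.

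**Lemma A1:** In any fixed network satisfying Condition 1, suppose that $\mathcal Lf=C+O(\lambda^{2-j})$ on level $j$ as $\lambda\to0$, where $C$ does not depend on the state. Then, after subtracting a constant, $f=O(\lambda)$ on levels 0 and 1, and $f=O(1)$ on level 2.

**Proof:** Level $j$ has stationary mass $O(\lambda^j)$, and $\mathcal Lf$ has mean zero. So $C=O(\lambda^2)$.

Fix a state $z_0$ of level 0, with hitting time $\tau$. Then $f(z)-f(z_0)=-E_z\int_0^\tau\mathcal Lf\,dt$. We can reach $z_0$ by finishing all transmissions and then moving one link at a time. Every jump on this path has probability bounded below as $\lambda\to0$. Hence the expected number of jumps before $\tau$ is $O(1)$.

The expected time before $\tau$ is therefore $O(1/\lambda)$ on level 0 and $O(1)$ on the other levels. A jump from level 1 leads to level 2 with probability $O(\lambda)$. So the expected time on level 2 is $O(\lambda)$ if $z$ has level at most 1. Adding the contributions of the three levels proves the claim. □

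**A single link.** Define a function $\chi_j$ of the phase of link $j$. In a transmission phase, it is the mean remaining transmission time. In a countdown phase, it is $1-\lambda\times(\text{mean remaining countdown})$. It does not depend on $\lambda$, and first-step analysis gives

$$\mathcal L\chi_j=\lambda\,1\{j\text{ counting}\}-1\{j\text{ transmitting}\}.$$

Its stationary mean is $ET^2/2$ given that $j$ transmits, and $1-E(X/c)^2/2$ given that $j$ is idle. The difference of these means is $V=\frac12(\operatorname{Var}T+\operatorname{Var}(X/c))$.

**The network without $H$.** Let $\mathcal L^0,\bar b^0,r^0,\hat h^0$ be the analogues of $\mathcal L,\bar b,r,\hat h$ for the subnetwork $N\cup\{v\}$. By (1), both $\bar b$ and $\bar b^0$ equal $d\lambda+O(\lambda^2)$. For $f^0=\hat h^0-\sum_{a\in N}\chi_a$,

$$\mathcal L^0f^0=\sum_{a\in N}1\{a\text{ transmitting}\}-1\{v\text{ frozen}\}+\bar b^0\,1\{v\text{ counting}\}-\lambda\sum_{a\in N}1\{a\text{ counting}\}.$$

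This is $O(\lambda^{2-j})$ on level $j$, so Lemma A1 applies to $f^0$. For a link $a\in N$ that is counting in this subnetwork, it follows that

$$\mathcal L_a\hat h^0=\lambda+O(\lambda^2)\ \text{ if }N\cup\{v\}\text{ is idle},\qquad\mathcal L_a\hat h^0=O(\lambda)\ \text{ otherwise}.\tag{A1}$$

**The full network.** Regard $\hat h^0$ as a function on the full network. In a given state, let $S$ be the set of links of $N$ that have a transmitting neighbor in $H$ and none elsewhere. Then $\mathcal L\hat h^0=-r^0-\sum_{a\in S}\mathcal L_a\hat h^0$. Put

$$f=\hat h-\hat h^0+\lambda\sum_{w\in H}d_w\chi_w.\tag{A2}$$

It satisfies

$$\mathcal Lf=(\bar b-\bar b^0)1\{v\text{ counting}\}+\sum_{a\in S}\mathcal L_a\hat h^0+\lambda\sum_{w\in H}d_w\big(\lambda1\{w\text{ counting}\}-1\{w\text{ transmitting}\}\big).$$

On level 0 this is a constant of size $O(\lambda^2)$. On level 1 it is again $O(\lambda^2)$. Indeed, if the transmitting link is $w\in H$, then $|S|=d_w$ and the terms of order $\lambda$ cancel by (A1). If it is any other link, $S$ is empty. On level 2 the expression is $O(\lambda)$. Lemma A1, applied to $f/\lambda$, shows that up to a constant $f=O(\lambda^2)$ on levels 0 and 1, and $f=O(\lambda)$ on level 2.

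**The state after a freeze.** A freeze ends when the only transmitting link $a$ of $N$ finishes. By the product form, each $a\in N$ plays this role with probability $1/d+O(\lambda)$. Given $a$, the phases of $H$ are independent of those of $N$. Their law $\pi_H^a$ is $\pi_H$ conditioned on no neighbor of $a$ transmitting. Applying $\Pi$ replaces $\pi_H^a$ by $\pi_H$.

Now substitute (A2) into $\Delta=(\nu-\nu\Pi)h$. The term $\hat h^0$ does not depend on $H$ and contributes nothing. The signed measure $\pi_H^a-\pi_H$ has mass zero, total variation $O(\lambda)$, and variation $O(\lambda^2)$ on level 2. So $f$ contributes $O(\lambda^3)$. Finally,

$$(\pi_H^a-\pi_H)\chi_w=V\,(\pi_H^a-\pi_H)(w\text{ transmits})=-V\lambda\,1\{w\text{ is adjacent to }a\}+O(\lambda^2).$$

Multiplying by $-\lambda d_w$, averaging over $a$ and summing over $w$ gives $\Delta=V\lambda^2\sum_wd_w^2/d+O(\lambda^3)$. □

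## APPENDIX B: INSENSITIVITY PROOF USING VOLUME AND ENTROPY

We embed a doubly stochastic walk in the network. We then use the entropy method for random walks [14, 15] to show that the law of the walk becomes locally flat. Constants may depend on $L$, $\varepsilon$, $t_{\max}$ and the $\lambda_i$. Extend the committed timers to indices $n\le0$ by the value $t_{\max}$, with further independent jitters.

**The embedded walk.** Call a link *ready* if it has finished its nominal countdown but not its jitter. An *epoch* is an instant at which a packet starts from a state in which all links are ready. The starting link is then uniformly distributed, and the other remaining jitters are independent exponentials. Let $Y_k\in\mathbb Z^L$ list the round numbers of the links at epoch $k$. Then $(Y_k)$ is a Markov chain. Write $p(n,n')$ for its kernel, and call the interval between successive epochs a *cycle*.

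Packets start at total rate at most $L/\varepsilon$. If none starts for a time $2t_{\max}$, all links become ready. Hence the duration of a cycle and its number of packets have exponential tails, uniformly in the starting point. For each unit vector $e_j$ we also get

$$p(n,n+e_j)\ge q:=L^{-1}e^{-2Lt_{\max}/\varepsilon}.\tag{B1}$$

Let $\tau_s(n,n')$ be the mean time that a cycle from $n$ spends with transmitting set $s$ and round numbers $n'$. It decays exponentially in $|n'-n|$.

**Lemma B1:** For every $n'$ and every independent set $s$,

$$\sum_np(n,n')=1,\qquad\sum_n\tau_s(n,n')=\frac1{L\varepsilon^{L-1}}\prod_{i\in s}T_i[n_i']\prod_{i\notin s}(\ell_i[n_i']+\varepsilon).$$

**Proof:** Fix the jitters. For each link $i$, lay intervals of lengths $\ell_i[n],J_i[n],T_i[n]$, $n\in\mathbb Z$, end to end on a line. The network state is a point $x\in\mathbb R^L$ at which no two neighbors are in packet intervals. Coordinate $x_i$ moves at speed 1 if no neighbor of $i$ is in a packet interval, and at speed 0 otherwise.

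The velocity is constant on each product of intervals. Consider a face on which $x_i$ is an endpoint. If $i$ has no transmitting neighbor, both sides of the face are feasible and the normal velocity is 1 on both. Otherwise the normal velocity is 0. The flow is therefore invertible outside a null set, and it preserves volume.

Epochs are the crossings of the exit faces of the boxes on which all links are ready. Give these faces the measure (law of the jitters) $\times$ (area). The exit faces of each box have total mass $L\varepsilon^{L-1}$. Under this measure, each jitter in progress is length-biased and cut at a uniform point, so its two parts are independent exponentials of mean $\varepsilon$. The normalized forward orbit from box $n$ is thus a cycle from $n$.

Almost every backward orbit also crosses exit faces infinitely often. To see this, note that the jitters met in reverse time are again memoryless. If none is completed during a time $(L+1)t_{\max}$, each link sends at most one packet and all links end up in jitter intervals. This event has probability bounded below.

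The map from one crossing to the next is therefore a measure-preserving bijection, up to null sets. Comparing the mass that arrives at the exit faces of box $n'$ with the mass of those faces gives the first identity. The orbit segments between crossings tile the feasible region. So $L\varepsilon^{L-1}\sum_n\tau_s(n,n')$ is the expected volume of the region with labels $(s,n')$, which gives the second identity. □

For a bounded function $g$ on $\mathbb Z^L$, let $g_K(n)$ be its average over the cube $n+\{0,\dots,K-1\}^L$.

**Lemma B2:** For every bounded $g$ and every $K$, $\ \operatorname{avg}\,(g-g_K)(Y_k)\to0$.

**Proof:** Start the walk anywhere. Let $\rho_k$ be its law after $k$ steps, and let $\mathcal H_k$ be the entropy of $\rho_k$. Each coordinate has advanced by a non-negative integer of mean $O(k)$, so $\mathcal H_k=O(\log(k+1))$. Moreover,

$$\mathcal H_{k+1}-\mathcal H_k=\sum_{n,n'}\rho_k(n)p(n,n')\log\frac{\rho_k(n)}{\rho_{k+1}(n')}.$$

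This is the relative entropy of $\rho_k(n)p(n,n')$ with respect to $\rho_{k+1}(n')p(n,n')$. The latter is a probability distribution by Lemma B1. Pinsker's inequality and (B1) give

$$q\sum_n|\rho_k(n)-\rho_{k+1}(n+e_j)|\le\sqrt{2(\mathcal H_{k+1}-\mathcal H_k)}.$$

Average over $k<I$ and apply the Cauchy–Schwarz inequality. A unit shift then changes $I^{-1}\sum_{k<I}\rho_k$ by $O(\sqrt{(\log I)/I})$ in total variation. So the expected average of $(g-g_K)(Y_k)$ over $I$ steps is $O(K\|g\|_\infty\sqrt{(\log I)/I})$, uniformly in the starting point. Apply the MLLN to successive blocks of $I$ steps, and let $I\to\infty$. □

**Proof of Theorem 5:** Let $s$ and $s'=s\cup\{i\}$ be distinct independent sets. Put

$$g(n)=\sum_{n'}\big(\tau_{s'}(n,n')-\lambda_i\tau_s(n,n')\big).$$

Sum $g(n)$ over a cube of side $K$. By the exponential decay of $\tau$, restricting $n'$ to the cube instead of $n$ changes the double sum by $O(K^{L-1})$. By Lemma B1, the resulting sum factors over the coordinates. Its $i$th factor has absolute value $K\theta_{i,K}$, and each other factor is $O(K)$. Hence

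$$|g_K(n)|=O\big(\theta_{i,K}(n_i)+1/K\big).\tag{B2}$$

The $i$th coordinate $Y_k^i$ is non-decreasing and is almost surely at most a constant times $k$ for large $k$. By (B1), it increases at each step with conditional probability at least $q$. It leaves each value at most once. The MLLN therefore gives

$$\limsup_k\operatorname{avg}\theta_{i,K}(Y_k^i)=O\big(\limsup_n\operatorname{avg}\theta_{i,K}(n)\big).$$

Combine this with (B2) and Lemma B2, and let $K\to\infty$. Condition 2 yields $\operatorname{avg}g(Y_k)\to0$.

There are $O(t)$ cycles by time $t$. By the MLLN once more, the time spent in $s'$ up to $t$ equals $\lambda_i$ times the time spent in $s$, up to $o(t)$. Every limit point of the time fractions thus satisfies $P_{s\cup\{i\}}=\lambda_iP_s$ for all such pairs. These equations determine the product form. □

## REFERENCES

[1] S. C. Liew, C. Kai, J. Leung and B. Wong, "Back-of-the-envelope computation of throughput distributions in CSMA wireless networks," arXiv:0712.1854, 2007.

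[2] R. Boorstyn, A. Kershenbaum, B. Maglaris and V. Sahin, "Throughput analysis in multihop CSMA packet radio networks," *IEEE Trans. Commun.*, vol. 35, 1987.

[3] P. van de Ven, S. Borst, J. van Leeuwaarden and A. Proutière, "Insensitivity and stability of random-access networks," *Performance Evaluation*, vol. 67, 2010.

[4] U. Jansen, D. König and K. Nawrotzki, "A criterion of insensitivity for a class of queueing systems with random marked point processes," *Math. Operationsforsch. Statist.*, vol. 10, 1979.

[5] W. Helm and R. Schassberger, "Insensitive generalized semi-Markov schemes with point process input," *Math. Oper. Res.*, vol. 7, 1982.

[6] S. Zachary, "A note on insensitivity in stochastic networks," *J. Appl. Probab.*, vol. 44, 2007.

[7] M. Raya, J.-P. Hubaux and I. Aad, "DOMINO: A system to detect greedy behavior in IEEE 802.11 hotspots," *ACM MobiSys*, 2004.

[8] S. Radosavac, G. Moustakides, J. S. Baras and I. Koutsopoulos, "An analytic framework for modeling and detecting access layer misbehavior in wireless networks," *ACM Trans. Inf. Syst. Secur.*, vol. 11, 2008.

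[9] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, 1985.

[10] K.-H. Cho, "Continuous auctions and insider trading: uniqueness and risk aversion," *Finance and Stochastics*, vol. 7, 2003.

[11] X.-R. Cao and H.-F. Chen, "Perturbation realization, potentials, and sensitivity analysis of Markov processes," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[12] P. Kyasanur and N. Vaidya, "Selfish MAC layer misbehavior in wireless networks," *IEEE Trans. Mobile Comput.*, vol. 4, 2005.

[13] A. Cárdenas, S. Radosavac and J. S. Baras, "Detection and prevention of MAC layer misbehavior in ad hoc networks," *ACM SASN*, 2004.

[14] V. Kaimanovich and A. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[15] I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.
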